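# Which Two-layer Networks Can Be Learned with Symmetric Inputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Kuditipudi, Li and Wang showed that a two-layer ReLU network can be learned under any non-degenerate symmetric input distribution, provided that it has at least as many outputs as hidden neurons. We determine for which neurons this proviso can be dropped. Consider networks of plain neurons $\sigma(w^\top x)$ or of gated neurons $\sigma(w^\top x)(v^\top x)$. If the even part or the odd part of the neuron is a polynomial of degree at least two, we learn every non-degenerate network in polynomial time from as few as two outputs. For every other non-affine neuron we prove a superpolynomial statistical query lower bound, which holds without noise and with orthonormal hidden weights.

ReLU, GELU and tanh fall on the hard side. The ReGLU, GEGLU and SwiGLU neurons used in transformers fall on the easy side. For these three we also learn, in polynomial time, smoothed networks whose hidden layer is polynomially wider than both the input and the output.

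## 1 Introduction

Most algorithms that provably learn a neural network assume that the input is Gaussian, or that its density is known. Ge et al. (2019) found a much weaker assumption that still suffices. They only ask that $x$ and $-x$ have the same distribution. Under this symmetry and a rank condition, they recover a network $y=A\,\mathrm{ReLU}(Wx)+\xi$ in polynomial time.

Their algorithm needs at least as many outputs as hidden neurons, and they ask whether this constraint can be removed. It excludes most networks of interest, because the hidden layer is usually the widest one. The feed-forward block of a transformer, for example, maps $\mathbb R^d$ to $\mathbb R^d$ through roughly $3d$ or $4d$ neurons.

We show that the answer depends on the neuron, and we give an exact criterion. We consider networks

$$y=\sum_{i=1}^k a_i\,\sigma(w_i^\top x)+\xi \qquad\text{or}\qquad y=\sum_{i=1}^k a_i\,\sigma(w_i^\top x)\,(v_i^\top x)+\xi ,$$

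with $x\in\mathbb R^d$ and $y\in\mathbb R^m$. The second form is the gated linear unit (Dauphin et al., 2017; Shazeer, 2020). Without biases, as written here, it is the feed-forward block of many large language models (Touvron et al., 2023).

Under a symmetric distribution, every even function is orthogonal to every odd function. So if one of the two parts of a neuron is a polynomial, least squares recovers that part of the network exactly, however complicated the distribution is. For ReLU this part is linear, and a sum of linear functions does not determine its terms. For SwiGLU it is quadratic, and a vector-valued sum of quadratics usually does. Our lower bound shows that no statistical query algorithm gets more out of symmetry than this.

### 1.1 Our Results

Write the neuron as $\phi(t)=\sigma(t)$ or $\phi(t,s)=\sigma(t)s$. Its even and odd parts are taken with respect to negating all arguments. We call $\phi$ *half-polynomial* if one of these two parts is a polynomial of degree at least two.

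**Theorem 1 (informal).** *Fix a non-affine neuron $\phi$. Consider networks with linearly independent hidden weights and pairwise non-parallel output vectors, under non-degenerate symmetric inputs. If $\phi$ is half-polynomial, these networks can be learned to error $\epsilon$ in time $\mathrm{poly}(d,m,1/\epsilon)$, for every $m\ge2$. Otherwise no statistical query algorithm learns them with polynomially many queries of inverse polynomial tolerance.*

The common neurons divide as follows.

| Neuron | Part that is a polynomial | Learnable |
|---|---|---|
| ReLU, GELU, SiLU, softplus | odd part, $t/2$ | no |
| sigmoid, tanh | even part, constant | no |
| GLU (sigmoid gate) | odd part, $s/2$ | no |
| ReGLU with a nonzero gate bias | neither | no |
| squared ReLU | even part, $t^2/2$ | yes |
| ReGLU, GEGLU, SwiGLU | even part, $ts/2$ | yes |

For the last row we can also let the hidden layer be wider than the input. We use smoothed analysis (Spielman and Teng, 2004), and we perturb only the weights.

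**Theorem 2 (informal).** *There is an absolute constant $c>0$ with the following property. Let $n=\min(d,m)$ and $k\le n^{1+c}$. Take a ReGLU, GEGLU or SwiGLU network with arbitrary weight matrices of spectral norm at most one, and add a Gaussian vector of length about $n^{-c}$ to each weight vector. With high probability, the resulting network can be learned in polynomial time under every non-degenerate symmetric input distribution, even one that depends on the weights.*

The symmetry assumption is necessary in Theorem 1.

**Theorem 3 (informal).** *If the input need not be symmetric, then the lower bound of Theorem 1 holds for every neuron that is not a polynomial.*

Our condition on the input does not involve the weights and can be checked from unlabeled data. The noise only needs to have mean zero given $x$. The algorithms recover the direction of every weight vector, up to exchanging $w_i$ with $v_i$. The predictor they output is a network with the same neuron, but its width may be polynomially larger. The constant $c$ is small, and we have not tried to optimize it or the running time.

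Section 2 defines the model. Section 3 gives the algorithms and Section 4 gives the lower bound. The proofs of the lemmas are in the appendix.

### 1.2 Related Work

**Gaussian or known inputs.** Janzamin et al. (2015) learn two-layer networks given the score function of the input. Many later algorithms assume Gaussian inputs, including those of Awasthi et al. (2021) and Diakonikolas et al. (2026). Makkuva et al. (2020) study gated mixtures of experts with Gaussian inputs.

**Symmetric inputs.** Goel et al. (2018) observed that symmetry removes the ReLU from its correlation with the input, and used this to learn one convolutional filter. Our Lemma 1 is their observation in higher degree. Ge et al. (2019) is the closest work to ours, and Bakshi et al. (2019) sharpen it to exact recovery in the noiseless case. Both results need an output matrix of full column rank.

**Gated networks.** The parity structure of the standard gates has been noticed before. Arefin et al. (2026) use the identity $\sigma(t)-\sigma(-t)=t$ to study expressive power. Shi and Fu (2026) use antipodal inputs to extract bias-free gated blocks from chosen queries. Our learner has only independent noisy samples, and need never see both $x$ and $-x$.

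**Tensor decomposition.** For narrow networks we use simultaneous diagonalization (Leurgans et al., 1993; Bhaskara et al., 2014). Wide networks lead to overcomplete third-order tensors. Published algorithms handle generic components up to rank about $2n$ (Kothari et al., 2024), and random or incoherent components at higher rank (Anandkumar et al., 2014; Ge and Ma, 2015; Ma et al., 2016). Our components share factors in pairs and may be highly correlated, so we give a separate analysis. It is an approximate version of the pure neuron detector of Ge et al. (2019), which descends from FOOBI (De Lathauwer et al., 2007). We implement it by the sum-of-squares method, following Barak et al. (2015). Like Anandkumar et al. (2014), we finish with a local refinement.

**Lower bounds.** Two-layer networks are hard to learn on worst-case inputs under cryptographic assumptions (Klivans and Sherstov, 2009). With a ReLU on the output, this persists after smoothing (Daniely et al., 2023). We work in the statistical query model (Kearns, 1998) and use the hidden-subspace method of Diakonikolas et al. (2017). Lemma 8 is a simple case of the bounds of Diakonikolas et al. (2023), and we include a short proof. Our new step is the construction in Lemma 7. Its use of duality and hypercontractivity is similar to that of O'Donnell and Zhao (2018).

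## 2 Preliminaries

### 2.1 Network Model

A neuron is a fixed function $\phi:\mathbb R^r\to\mathbb R$. It is *plain* if $r=1$ and $\phi=\sigma$, and *gated* if $r=2$ and $\phi(t,s)=\sigma(t)s$. The activation $\sigma$ is locally Lipschitz and its derivative grows at most polynomially. Thus, for some constant $C$ and integer $q\ge1$, and all $t,t'\in\mathbb R^r$,

$$|\phi(t)-\phi(t')|\le C(1+\|t\|+\|t'\|)^{q-1}\|t-t'\|. \tag{1}$$

A gate is *standard* if $\sigma(t)-\sigma(-t)=t$. The ReLU, GELU and SiLU gates are standard.

Let $U_i=[w_i]$ or $U_i=[w_i,v_i]$, and put $U=[U_1,\dots,U_k]$ and $A=[a_1,\dots,a_k]$. The samples are independent copies of $(x,y)$, where $x\sim\mathcal D$ and

$$y=f(x)+\xi,\qquad f(x)=\sum_{i=1}^k a_i\,\phi(U_i^\top x),\qquad \mathbb E[\xi\mid x]=0. \tag{2}$$

We assume that $\mathbb E\|x\|^{4q}$ and $\mathbb E\|\xi\|^4$ are at most $\Gamma$, where $\Gamma\ge1$. The distribution $\mathcal D$ is *symmetric* if $x$ and $-x$ have the same law. The *error* of a predictor $\hat f$ is $\mathbb E\|\hat f(x)-f(x)\|^2$.

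The learner knows $\phi$, $k$ and the numerical bounds in our assumptions, but not $\mathcal D$. We count real arithmetic operations and evaluations of $\phi$. Eigendecompositions and bounded convex programs are treated as solved exactly, since each step tolerates a small inverse polynomial error. The polynomials denoted by $\mathrm{poly}(\cdot)$ may depend on $\phi$.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the pseudo-inverse. The norm of a polynomial is the Euclidean norm of its coefficients. The standard Gaussian distribution in any dimension is $\mathcal N$.

For $T\in\mathbb R^{m\times d\times d}$, the matrix $T(z)$ is the contraction of the first mode with $z$. Other contractions are written $T(\cdot,w,v)$ and $T(z,\cdot,v)$.

In a gated network the columns of $U$ are $u_1,\dots,u_{2k}$. Column $j$ belongs to neuron $i(j)$, and $j'$ is the other column of that neuron. We set

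$$S_i=w_iv_i^\top+v_iw_i^\top,\qquad s_i=S_i/\|S_i\|_F,\qquad T=\sum_{i=1}^k a_i\otimes S_i=\sum_{j=1}^{2k}a_{i(j)}\otimes u_j\otimes u_{j'}. \tag{3}$$

### 2.3 Non-degeneracy Conditions

Suppose that $\phi$ is half-polynomial. Let $P$ be an even or odd part of $\phi$ that is a polynomial of degree $p\ge2$. Its leading form $P_p$ is a nonzero multiple of $t^p$ or of $t^{p-1}s$. Let $\mathcal P$ be the span of those monomials in $x$ whose total degree occurs in $P$. For a standard gate, $\mathcal P$ is the space of quadratic forms.

**Definition 1.** The distribution $\mathcal D$ is *$\gamma$-spread* if $\mathbb E[g(x)^2]\ge\gamma\|g\|^2$ for all $g\in\mathcal P$.

The Gaussian is $d^{-O(1)}$-spread. Hence any distribution becomes $\lambda d^{-O(1)}$-spread when a $\lambda$ fraction of Gaussian inputs is mixed into it.

We use one of two conditions on the weights. The first is for narrow networks.

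**Definition 2.** The network is *$\kappa$-independent* if $U$ has full column rank, the singular values of $U$ and the norms $\|a_i\|$ lie in $[1/\kappa,\kappa]$, and each $a_i$ is at distance at least $1/\kappa$ from the line spanned by any other $a_l$.

The second is for wide gated networks, where $A$ and $U$ have no left inverses. It asks for inverses that are accurate entry by entry. Throughout, $C_0$ is a large absolute constant and $\mu=\kappa^{-C_0}$.

**Definition 3.** Let $\kappa\ge10\log(3k)$. A gated network *has $\kappa$-duals* if there are matrices $\tilde A$ and $\tilde U$, of the same shapes as $A$ and $U$, such that:

- **(D1)** The matrices $A,U,\tilde A,\tilde U$ have spectral norm at most $\kappa$.
- **(D2)** All entries of $\tilde A^\top A-I$ and $\tilde U^\top U-I$ have absolute value at most $\mu$.
- **(D3)** The matrices $H\in\mathbb R^{k\times k}$ and $K\in\mathbb R^{2k\times2k}$ have smallest singular value at least $1/\kappa$, where
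$$H_{il}=\tilde w_i^\top S_l\tilde v_i,\qquad K_{jl}=(\tilde a_{i(j)}^\top a_{i(l)})(\tilde u_{j'}^\top u_{l'}).$$

The duals appear only in the analysis. When working with this definition, we write $a\lesssim b$ for $a\le\kappa^Cb$. Here $C$ is an absolute constant that does not depend on $C_0$ and may change from line to line. We choose $C_0$ last, so that every quantity $\lesssim\mu^{1/4}$ is small.

## 3 Our Algorithm

The algorithm finds the polynomial part of the network, splits it into neurons, and then fits the rest of the network. Only the splitting step differs between narrow and wide networks.

### 3.1 Warm-up: Learning Narrow Networks

Let $G(x)=\sum_i a_iP(U_i^\top x)$. The next lemma is the only place where the algorithm uses symmetry.

**Lemma 1.** *Let $\mathcal D$ be symmetric and $\gamma$-spread. With $\mathrm{poly}(d,m,k,\kappa,\Gamma,1/\gamma,1/\zeta)$ samples, least squares regression of $y$ on $\mathcal P$ returns $\hat G$ with $\|\hat G-G\|\le\zeta$, with probability at least $0.99$.*

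Let $F(x)=\sum_ia_iP_p(U_i^\top x)$ be the leading form of $G$. Draw independent Gaussian vectors $x_0\in\mathbb R^d$ and $g,g'\in\mathbb R^m$. Let $X$ and $Y$ be the Hessians of $g^\top F$ and $g'^\top F$ at $x_0$. With $C_i=\nabla^2P_p(U_i^\top x_0)$, we have

$$X=U\,\mathrm{diag}\big((g^\top a_i)C_i\big)\,U^\top,\qquad Y=U\,\mathrm{diag}\big((g'^\top a_i)C_i\big)\,U^\top.$$

If $U$ has full column rank, the blocks $C_i$ cancel in the product

$$XY^+=U\,\mathrm{diag}\Big(\frac{g^\top a_i}{g'^\top a_i}\,I_r\Big)\,U^+. \tag{4}$$

So each neuron gives one eigenspace. We call matrices $Q_1,\dots,Q_k\in\mathbb R^{d\times r}$ with orthonormal columns *$\eta$-accurate* if, after reordering, $\|(I-Q_iQ_i^\top)U_i\|\le\eta$ for all $i$.

**Lemma 2.** *Let the network be $\kappa$-independent, let $\eta<1$, and let $\|\hat G-G\|\le\eta/\mathrm{poly}(d,m,\kappa)$. With probability at least $0.97$, we can compute in polynomial time $\eta$-accurate matrices $Q_i$, and each term $a_iP_p(U_i^\top x)$ to within $\eta$.*

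The leading form does not reveal the scale of $w_i$. When $p=2$, it also does not reveal which of $w_i,v_i$ is the gate. Only $r^2$ numbers per neuron remain unknown, however, so we can fit a combination of all candidates.

**Lemma 3.** *Suppose that $\|a_i\|,\|U_i\|\le\kappa$, and that we are given $\eta$-accurate matrices with $\eta=\epsilon/\mathrm{poly}(k,\kappa,\Gamma)$, where $\epsilon<1$. With $\mathrm{poly}(d,m,k,\kappa,\Gamma,1/\epsilon)$ time and fresh samples, we can find a network with neuron $\phi$ and error at most $\epsilon$, with probability at least $0.99$.*

### 3.2 Learning Wide Gated Networks

Now let the gate be standard, and let the network have $\kappa$-duals. Then $z^\top G(x)=\frac14x^\top T(z)x$. Lemma 1 therefore gives a tensor $\hat T$, symmetric in its last two modes, with $\|\hat T-T\|_F\le\zeta$. We take $\zeta\le\mu$.

**An approximate pure neuron detector.** Ge et al. (2019) look for a direction $z$ such that $z^\top y$ is a single neuron. When $k>m$, there is in general no such direction. But $z=\tilde a_i$ gives every other neuron a coefficient of at most $\mu$. Together those neurons may dominate the Frobenius norm of $T(z)$, yet their spectral norm is at most $\kappa^2\mu$. So we measure purity in the spectral norm.

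The detector is the following system in variables $z\in\mathbb R^m$ and $w,v\in\mathbb R^d$, where $X=wv^\top+vw^\top$:

$$\|X\|_F=1,\qquad \|w\|\le1,\qquad\|v\|\le1,\qquad\|z\|\le\kappa^3,\qquad\|\hat T(z)-X\|\le\kappa^5\mu. \tag{5}$$

Each neuron gives a solution with $X=s_i$. We prove the converse in a form that a semidefinite program can use.

Square the constraints and add slack variables to make them polynomial equations. The last constraint becomes $(\hat T(z)-X)^2+NN^\top=\kappa^{10}\mu^2I$, for a matrix variable $N$. Write $F\preceq F'$ if $F'-F$ is a sum of squares plus a polynomial combination of the equations, with all degrees bounded by an absolute constant. For a scalar, vector or matrix of polynomials, write $F=O^*(\theta)$ if $\|F\|_F^2\preceq\kappa^C\theta^2$.

**Lemma 4.** *Let $\alpha_i=a_i^\top z$. Under (5):*

*(a) We have $1\preceq\kappa^C\sum_i\alpha_i^6$.*

*(b) For every $i$, and all fixed matrices $M,M'$ of spectral norm $\lesssim1$,*
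$$\alpha_i^2\big(\langle M,X\rangle\langle M',X\rangle-\langle M,s_i\rangle\langle M',s_i\rangle\big)=O^*(\mu).$$

Informally, some $\alpha_i$ is large, and a large $\alpha_i$ forces $X\approx\pm s_i$.

**Isolating one neuron.** A relaxation of (5) may return a mixture of all the neurons. To separate them, draw $R=\lceil4\log(3k)/\log\kappa\rceil$ independent Gaussian vectors $g_1,\dots,g_R\in\mathbb R^m$. Define $\Lambda(X)=(\langle\hat T(g_t),X\rangle)_{t\le R}$, and add the constraint

$$\|\Lambda(X)-\lambda\|\le\mu. \tag{6}$$

We let $\lambda$ range over a $\mu$-net of the ball of radius $\kappa^6$ in $\mathbb R^R$. The net has $\kappa^{O(R)}=\mathrm{poly}(k,\kappa)$ points.

For each $\lambda$, a semidefinite program searches for a *pseudo-expectation*. This is a linear functional $\tilde{\mathbb E}$ on polynomials of bounded degree, with $\tilde{\mathbb E}1=1$ and with $\tilde{\mathbb E}F\ge0$ whenever $0\preceq F$. If there is one, we record the top unit eigenvector of $\tilde{\mathbb E}[\mathrm{vec}(X)\mathrm{vec}(X)^\top]$ as a matrix. At the end we keep a maximal set of recorded matrices that are more than $\mu^{1/4}$ apart up to sign.

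**Lemma 5.** *With probability at least $0.97$, this procedure keeps exactly $k$ matrices $\hat s_i$. After reordering and changing signs, they satisfy $\|\hat s_i-s_i\|_F\lesssim\sqrt\mu$.*

**Removing the remaining error.** The error $\sqrt\mu$ comes from interference between neurons, and more samples do not reduce it. We remove it by Gauss–Newton steps inside a small convex set. A *rescaled copy* of the weights is obtained by reordering the neurons, exchanging $w_i$ with $v_i$ for some $i$, multiplying each $u_j$ by a scalar $c_j$ with $1\lesssim|c_j|\lesssim1$, and dividing $a_{i(j)}$ by $c_jc_{j'}$. All rescaled copies have the same tensor $T$.

**Lemma 6.** *From $\hat T$ and the matrices of Lemma 5, we can compute in polynomial time weights whose Frobenius distance from a rescaled copy of $(A,U)$ is $\lesssim\zeta$.*

### 3.3 Detailed Algorithm and Guarantees

> **Algorithm 1: Learning networks of half-polynomial neurons**
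>
> 1. Regress $y$ on $\mathcal P$ to obtain $\hat G$ (Lemma 1).
> 2. If the network is narrow, compute $Q_1,\dots,Q_k$ from the eigenspaces of (4) (Lemma 2).
> 3. If it is wide, solve the relaxation of (5) and (6) for each $\lambda$ (Lemma 5), and refine the result (Lemma 6). Let $Q_i$ span the two hidden weight vectors found for neuron $i$.
> 4. On fresh samples, fit a combination of neurons supported on these subspaces (Lemma 3).

Here are the formal versions of the upper bounds.

**Theorem 4.** *Let $\phi$ be half-polynomial, and let $\mathcal D$ be symmetric and $\gamma$-spread. Suppose that the network (2) is $\kappa$-independent, or that it has a standard gate and $\kappa$-duals. For $\epsilon\in(0,1)$, Algorithm 1 uses $\mathrm{poly}(d,m,k,\kappa,\Gamma,1/\gamma,1/\epsilon)$ time and samples. With probability at least $0.9$, it outputs a network with neuron $\phi$ and error at most $\epsilon$. It also recovers the $k$ terms $a_iP_p(U_i^\top x)$, in some order, to within $\epsilon$.*

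*Proof.* Take $\eta\le\epsilon$ as in Lemma 3. Apply Lemma 1 with $\zeta$ equal to $\eta$ divided by a large polynomial in $d,m,k,\kappa$. In the first case, Lemma 2 gives the $k$ terms and $\eta$-accurate matrices. In the second case Lemmas 5 and 6 give them, because a rescaled copy has the same terms and the same subspaces. Lemma 3 then gives the predictor. The failure probabilities sum to less than $0.1$. ∎

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all large $n=\min(d,m)$. Let $k\le n^{1+c}$ and $n^{-c}\le\rho\le1$, and let $\|\bar A\|,\|\bar U\|\le1$. Put $A=\bar A+\rho E_A$ and $U=\bar U+\rho E_U$, where the entries of $E_A$ and $E_U$ are independent centered Gaussians of variance $1/m$ and $1/d$ respectively. With probability at least $1-n^{-1/5}$, the gated network with these weights has $n^{2c}$-duals.*

Theorem 5 is proved in Appendix C, where the perturbations themselves serve as the duals. Together with Theorem 4, it gives Theorem 2.

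## 4 Lower Bound for All Other Neurons

A *statistical query* of tolerance $\tau$ is a function $\chi(x,y)\in[-1,1]$. Its answer may be any number within $\tau$ of $\mathbb E\chi(x,y)$. Algorithm 1 only uses averages of functions with polynomially bounded second moments. After truncation, it can therefore be run with polynomially many queries of inverse polynomial tolerance.

**Theorem 6.** *Let $\phi$ be neither affine nor half-polynomial. For every integer $M\ge1$ there is a $k$ such that the following holds for all large $d$. For every algorithm that makes at most $d^M$ queries of tolerance $d^{-M}$, there are a network and a symmetric distribution $\mathcal D$ such that:*

- *The network has $k$ neurons, two outputs and no noise. It is $k$-independent, and $U$ has orthonormal columns.*
- *The moments of $\mathcal D$ up to degree $M$ are those of $\mathcal N$.*
- *For some valid answers to its queries, the algorithm has error at least $1$ with probability at least $0.9$.*

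*If $\mathcal D$ need not be symmetric, the same holds for every $\phi$ that is not a polynomial.*

Since $M$ is arbitrary, no condition on a bounded number of input moments can exclude these distributions without excluding the Gaussian.

We use the output vectors $a_i=(\cos(\pi i/k),\sin(\pi i/k))^\top$, where $k=\ell^3$ and $\ell\ge2$. They satisfy $\sum_ia_ia_i^\top=\frac k2I$. For $t=(t_1,\dots,t_k)\in(\mathbb R^r)^k$, define

$$Lt=\sqrt{2/k}\,\sum_it_ia_i^\top\in\mathbb R^{r\times2}.$$

The map $L$ has orthonormal rows. Let the rows of $N$ be an orthonormal basis of its kernel. The next lemma fixes the output of the network exactly, while keeping the low moments of $Nt$ Gaussian.

**Lemma 7.** *Let $\Phi:\mathbb R^r\to\mathbb R^s$ be locally Lipschitz, with a derivative of polynomial growth. Suppose that no nontrivial linear combination of its coordinates is a polynomial, and that $\Phi$ and its Jacobian $\Phi'$ have mean zero under $\mathcal N$. Fix $D$, $u\in\mathbb R^{r\times2}$ and $\beta\in\mathbb R^{s\times2}$. For all large $k=\ell^3$, there is a finitely supported distribution on*

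$$\Omega(u,\beta)=\Big\{t:\ Lt=u,\ \ \sum_i\Phi(t_i)a_i^\top=\beta\Big\}$$

*under which $Nt$ has the moments of $\mathcal N$ up to degree $D$.*

Let $\pi$ be a distribution on $\mathbb R^h$, and let $Q\in\mathbb R^{n\times h}$ have orthonormal columns. Write $\pi_Q$ for the law of $Qz+(I-QQ^\top)g$, where $z\sim\pi$ and $g\sim\mathcal N$ are independent.

**Lemma 8.** *Fix a finitely supported $\pi$ that has the moments of $\mathcal N$ up to degree $D$. There is a constant $C$ such that, for all large $n$, uniformly random $Q$, and every $\chi:\mathbb R^n\to[-1,1]$,*

$$\mathbb E_Q\big(\mathbb E_{\pi_Q}\chi-\mathbb E_{\mathcal N}\chi\big)^2\le Cn^{-D/2}.$$

*Proof of Theorem 6.* Each of the two parts of $\phi$ is either affine or not a polynomial, and at least one is not a polynomial. List the non-polynomial parts in a vector. No nontrivial combination of them is a polynomial, because the even and odd parts of a polynomial are polynomials. Subtract an affine map from this vector to obtain $\Phi$ as in Lemma 7.

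For each sign $\varepsilon$, the function $t\mapsto\phi(\varepsilon t)$ is an affine function plus a $\pm1$ combination of the coordinates of $\Phi$. So $\sum_ia_i\phi(\varepsilon t_i)$ is constant on each set $\Omega(u,\beta)$. For $b=\pm1$, let $\beta_b$ have first entry $2b$ and all other entries zero. Let $y(u,b,\varepsilon)$ be the value of that constant on $\Omega(u,\beta_b)$. Then

$$\|y(u,1,\varepsilon)-y(u,-1,\varepsilon)\|=4. \tag{7}$$

Set $D=6M+2$. Let $u$ follow a finitely supported distribution with Gaussian moments up to degree $D$, such as a product of Gauss–Hermite rules. Take $k$ so large that Lemma 7 applies to each of the finitely many pairs $(u,\beta_b)$. Let $\pi^{u,b}$ be the resulting law of $Nt$.

Choose a uniformly random $Q$ with $d-2r$ rows and $rk-2r$ orthonormal columns. To sample an input, draw $u$ and independent uniform signs $b,\varepsilon$. Then draw $x'\sim\pi^{u,b}_Q$, and put $x=\varepsilon(u,x')$. This distribution is symmetric and has Gaussian moments up to degree $D$.

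Define the hidden weights by $U^\top(u,x')=L^\top u+N^\top Q^\top x'$. Then $U^\top U=I$. The network is $k$-independent because $\sin(\pi/k)\ge1/k$. Its output on $x$ is exactly $y(u,b,\varepsilon)$.

Define a reference distribution on $(x,y)$ by keeping this label and drawing $x'$ from $\mathcal N$ instead. It does not depend on $Q$. Answer all queries according to the reference distribution, and let $\hat f$ be the resulting predictor. Append one more query, the indicator of $\|\hat f(x)-y\|\ge2$. In the reference distribution $b$ is independent of $(u,\varepsilon,x')$. By (7), the last query therefore has reference value at least $1/2$.

For fixed random bits of the algorithm, these queries do not depend on $Q$. Apply Lemma 8 for each value of $(u,b,\varepsilon)$, followed by Chebyshev's inequality and a union bound. With probability $1-O(d^{3M-D/2})=1-O(1/d)$ over $Q$, all the answers are within $d^{-M}$ of their true values. In that event the answers are valid, and the error of $\hat f$ is at least $4(1/2-d^{-M})\ge1$. By averaging, some fixed $Q$ gives this with probability at least $0.9$ over the random bits.

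For the last claim, obtain $\Phi$ from $\phi$ itself by subtracting an affine function, and always take $\varepsilon=1$. ∎

One can add further neurons to this network, each with its own output and its own Gaussian input coordinates. A learner can simulate those neurons, so they do not help it. The lower bound thus persists with many outputs, when $k-m$ is a constant that depends only on $M$ and $\phi$.

## 5 Conclusion

With few outputs, symmetry makes a nonlinear two-layer network learnable by statistical queries exactly when the even or odd part of its neuron is a nonlinear polynomial. For ReLU, the constraint on the number of outputs therefore cannot simply be removed in this model. For the gated neurons used in transformers it can, and the hidden layer may even be the widest layer.

Several questions remain. Theorem 5 needs perturbations of size $n^{-c}$, and we do not know how to handle arbitrary inverse polynomial perturbations. We do not know whether a predictor of width exactly $k$ can always be found efficiently. Our lower bound does not address smoothed ReLU networks with $m$ proportional to $k$. Finally, a gated layer does not preserve symmetry, so deeper networks will need another idea.

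## A Details for Narrow Networks

The standard facts (T1)–(T5) used in the appendix are collected in Appendix E.

**Proof of Lemma 1.** The coordinates of $G$ lie in $\mathcal P$. Every $g\in\mathcal P$ has the parity of $P$, and $f-G$ has the opposite parity. So $(f-G)g$ is odd and has mean zero. Also $\mathbb E[\xi g(x)]=0$.

Let $\psi(x)$ be the vector of monomials spanning $\mathcal P$. It follows that the coefficient matrix of $G$ is $\mathbb E[y\psi^\top]\,\mathbb E[\psi\psi^\top]^{-1}$. The inverted matrix has smallest eigenvalue at least $\gamma$. Since $p\le q$, all entries of $y\psi^\top$ and $\psi\psi^\top$ have polynomially bounded second moments. By Chebyshev's inequality and a union bound, both means are estimated to any inverse polynomial accuracy. The lemma follows from (T3). ∎

**Proof of Lemma 2.** The determinant of $C_i$ is a nonzero constant times $(w_i^\top x_0)^{r(p-2)}$. Given $g'$, the quantity

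$$(g^\top a_i)(g'^\top a_l)-(g^\top a_l)(g'^\top a_i),\qquad i\ne l,$$

is Gaussian with standard deviation at least $|g'^\top a_l|/\kappa$. A Gaussian of standard deviation $s$ has absolute value below $\theta s$ with probability at most $\theta$.

Hence, with probability at least $0.97$, these quantities and all of $w_i^\top x_0$, $g^\top a_i$, $g'^\top a_i$ have absolute value at least $1/\mathrm{poly}$, while $x_0,g,g'$ have polynomially bounded norms. In this event $Y$ has rank $rk$, and $\|X\|$ and $\|Y^+\|$ are polynomially bounded. Moreover, the $k$ ratios in (4) are separated from each other and from zero by a known $\Delta=1/\mathrm{poly}$.

Compute $\hat X$ and $\hat Y$ from $\hat G$, and truncate $\hat Y$ to rank $rk$. By (T3), $\|\hat X\hat Y^+-XY^+\|\le\mathrm{poly}\cdot\|\hat G-G\|$.

The columns of $U$, together with an orthonormal basis of $\ker U^\top$, diagonalize $XY^+$. This basis has condition number at most $\kappa^2$. So the resolvent has norm at most $\kappa^2/\theta$ at distance $\theta$ from the spectrum. By the Neumann series, the eigenvalues of $\hat X\hat Y^+$ lie within $\Delta/10$ of those of $XY^+$, and we can group them accordingly.

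Integrate the difference of the two resolvents over a circle of radius $\Delta/2$ around the $i$-th ratio. This shows that the spectral projector $\hat\Pi_i$ is within $\mathrm{poly}\cdot\|\hat G-G\|$ of the true projector $\Pi_i$.

The projector $\Pi_i$ has rank $r$, fixes $U_i$, and annihilates every other $U_l$. Therefore the top $r$ left singular vectors of $\hat\Pi_i$ give the required $Q_i$. Also $F(\Pi_i^\top x)=a_iP_p(U_i^\top x)$. Substituting $\hat\Pi_i^\top x$ into the degree-$p$ part of $\hat G$ thus gives the $i$-th term to within $\eta$. ∎

**Proof of Lemma 3.** Let $\mathcal M$ be an $\eta$-net of the $r\times r$ matrices of norm at most $\kappa$. It has polynomial size because $r\le2$. Put $h_{i,M}(x)=\phi(M^\top Q_i^\top x)$ for $M\in\mathcal M$. Minimize the empirical squared loss over the convex class

$$\Big\{\sum_{i,M}c_{i,M}\,h_{i,M}\ :\ c_{i,M}\in\mathbb R^m,\ \ \sum_{i,M}\|c_{i,M}\|\le k\kappa\Big\}.$$

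For each $i$, some $M_i\in\mathcal M$ satisfies $\|Q_iM_i-U_i\|\le2\eta$. By (1), the member $\sum_ia_ih_{i,M_i}$ of the class has error at most $\eta^2\mathrm{poly}(k,\kappa,\Gamma)\le\epsilon/2$.

Up to a term that is constant on the class, the loss depends only on the averages of the products $hh'$ and $hy$. There are polynomially many of these, each with polynomially bounded second moment. By Chebyshev's inequality, with probability at least $0.99$, the empirical and population losses then agree to within $\epsilon/4$ on the whole class, up to that constant term. The population loss is the error plus $\mathbb E\|\xi\|^2$. So the minimizer has error at most $\epsilon$. ∎

## B Details for Wide Networks

By (D1) and (D2), all columns of $A$ and $U$ have norm in $[(1-\mu)/\kappa,\kappa]$. Since $\|S_i\|_F\ge\sqrt2\,\|w_i\|\|v_i\|$, we have $\kappa^{-2}\le\|S_i\|_F\le2\kappa^2$. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For any coefficients $c_l$,

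$$\Big\|\sum_lc_lS_l\Big\|=\big\|U\,\mathrm{diag}(c_lJ)\,U^\top\big\|\le\kappa^2\max_l|c_l|. \tag{8}$$

### B.1 The Detector

Sums and products of sums of squares are sums of squares. So relations $\preceq$ can be added, and they can be multiplied by any $F$ with $0\preceq F$. The Cauchy–Schwarz inequality is a sum-of-squares identity. Hence, if $F=O^*(\theta)$ and $F'=O^*(\theta')$, then $F+F'=O^*(\theta+\theta')$ and $FF'=O^*(\theta\theta')$. Multiplication by a fixed matrix of spectral norm $\lesssim1$ preserves $O^*(\theta)$. We multiply only a bounded number of times, so all degrees stay bounded.

The last constraint of (5) and the bound $\|\hat T-T\|_F\le\mu$ give

$$(T(z)-X)\,b=O^*(\mu)\quad\text{for every polynomial vector } b=O^*(1). \tag{9}$$

**Proof of Lemma 4(a).** By (9), the polynomial $e=\langle X-T(z),X\rangle=2w^\top(X-T(z))v$ is $O^*(\mu)$. So $e\preceq\frac18+2e^2\preceq\frac14$, and

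$$\tfrac34\preceq1-e=\sum_i\alpha_i\langle S_i,X\rangle.$$

Let $\omega_i=\|U_i^\top w\|^2+\|U_i^\top v\|^2$. Then $\sum_i\omega_i\preceq2\kappa^2$, and

$$\omega_i\pm\langle S_i,X\rangle=(w_i^\top w\pm v_i^\top v)^2+(w_i^\top v\pm v_i^\top w)^2.$$

Put $\theta=1/(8\kappa^2)$ and $b_i=\theta+\theta^{-5}\alpha_i^6$. The polynomials $b_i\pm\alpha_i$ are nonnegative in the single variable $\alpha_i$, so they are sums of squares. The identity

$$2\big(b_i\omega_i-\alpha_i\langle S_i,X\rangle\big)=(b_i-\alpha_i)\big(\omega_i+\langle S_i,X\rangle\big)+(b_i+\alpha_i)\big(\omega_i-\langle S_i,X\rangle\big)$$

shows that $\alpha_i\langle S_i,X\rangle\preceq b_i\omega_i$. Summing over $i$ gives $\frac34\preceq\frac14+2\kappa^2\theta^{-5}\sum_i\alpha_i^6$. ∎

**Proof of Lemma 4(b).** Fix $i$ and let $Z=[\tilde w_i,\tilde v_i]$. We have $T(z)\tilde u_j=\sum_l\alpha_{i(l)}(\tilde u_j^\top u_l)\,u_{l'}$. By (D2), this differs from $\alpha_{i(j)}u_{j'}$ by a linear function of $z$ whose operator norm is at most $\sqrt2\kappa^2\mu$. Together with (9), this gives

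$$XZ=\alpha_i[v_i,w_i]+O^*(\mu),\qquad Z^\top XZ=\alpha_iJ+O^*(\mu). \tag{10}$$

Since $X$ has rank at most two, it satisfies the polynomial identity

$$\det(Z^\top XZ)\,X=(XZ)\,\mathrm{adj}(Z^\top XZ)\,(XZ)^\top. \tag{11}$$

Indeed, write $X=BJB^\top$ with $B=[w,v]$. Both sides then equal $-\det(Z^\top B)^2X$.

Let $M$ be a fixed matrix of spectral norm $\lesssim1$, or let $M=X$. In both cases multiplication by $M$ preserves $O^*(\theta)$, and $\langle M,X\rangle=O^*(1)$. Take the inner product of (11) with $M$, and substitute (10). The left side becomes $-\alpha_i^2\langle M,X\rangle+O^*(\mu)$. Since $\mathrm{adj}(J)=-J$, the right side becomes

$$\big\langle(XZ)^\top M(XZ),\ \mathrm{adj}(Z^\top XZ)\big\rangle=-\alpha_i^3\langle M,S_i\rangle+O^*(\mu).$$

Write $F\equiv F'$ if $\alpha_i^2(F-F')=O^*(\mu)$. This relation is preserved under multiplication by any $O^*(1)$ polynomial. With $\beta=\alpha_i\|S_i\|_F$, we have shown that $\langle M,X\rangle\equiv\beta\langle M,s_i\rangle$.

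Taking $M=s_i$ gives $\langle s_i,X\rangle\equiv\beta$. Taking $M=X$ then gives $1\equiv\beta\langle X,s_i\rangle\equiv\beta^2$. Therefore

$$\langle M,X\rangle\langle M',X\rangle\equiv\beta^2\langle M,s_i\rangle\langle M',s_i\rangle\equiv\langle M,s_i\rangle\langle M',s_i\rangle.\qquad∎$$

### B.2 Isolating the Neurons

**Proof of Lemma 5.** *Every neuron is a solution.* Put $z_i=\tilde a_i/\|S_i\|_F$, so that $\|z_i\|\le\kappa^3$. By (8) and (D2),

$$\|\hat T(z_i)-s_i\|\le\kappa^4\mu+\kappa^3\mu\le\kappa^5\mu. \tag{12}$$

Choose multiples $w,v$ of $w_i,v_i$ that have equal norms and give $X=s_i$. Their norms are at most one, so (5) holds.

*The vectors $\lambda_i=\Lambda(s_i)$ are bounded.* Note that $R\le\kappa$. Except with probability $2kRe^{-\kappa^2/2}+R\mu^2\le0.01$, we have $|g_t^\top a_i|\le\kappa^2$ and $\|(\hat T-T)(g_t)\|_F\le1$ for all $t$ and $i$. Then (8) gives $\|\hat T(g_t)\|\le\kappa^5$. Since $s_i$ has nuclear norm at most $\sqrt2$, we get $\|\lambda_i\|\le\kappa^6$.

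*They are separated.* Let $l\ne i$. By (D2), $\tilde w_i^\top(s_i\pm s_l)\tilde v_i\gtrsim1$. Hence $\|s_i\pm s_l\|_F\gtrsim1$, and so $1-|\langle s_i,s_l\rangle|\gtrsim1$. The coordinates of $\lambda_i\pm\lambda_l$ are independent centered Gaussians. By (12), their common standard deviation is at least

$$\kappa^{-3}\,\big|\langle\hat T(z_i),s_i\pm s_l\rangle\big|\ \ge\ \kappa^{-3}\big(1-|\langle s_i,s_l\rangle|-3\kappa^5\mu\big)\ \gtrsim\ 1.$$

All $R$ coordinates are smaller than $1/\kappa$ standard deviations with probability at most $\kappa^{-R}\le(3k)^{-4}$. So, except with probability $1/81$, all pairs $l\ne i$ satisfy

$$\|\lambda_i\lambda_i^\top-\lambda_l\lambda_l^\top\|_F\ \ge\ \tfrac1{\sqrt2}\|\lambda_i-\lambda_l\|\,\|\lambda_i+\lambda_l\|\ \gtrsim\ 1. \tag{13}$$

*Rounding.* Fix $\lambda$ in the net, and let $i$ minimize $\|\lambda\lambda^\top-\lambda_i\lambda_i^\top\|_F$. Apply Lemma 4(b) to all pairs of matrices $\hat T(g_t)$, and use (6). For every $l$ we obtain

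$$\alpha_l^2\,(\lambda\lambda^\top-\lambda_l\lambda_l^\top)=O^*(\mu).$$

If $l\ne i$, the constant matrix in this formula has norm $\gtrsim1$ by (13). So $\alpha_l^4\preceq\kappa^C\mu^2$. Multiply by $\alpha_l^2$ and sum, using $\sum_l\alpha_l^2\preceq\kappa^8$. This gives $\sum_{l\ne i}\alpha_l^6\preceq\kappa^C\mu^2$.

Lemma 4(a) now yields $1\preceq\kappa^C\alpha_i^6$, and hence $1\preceq\kappa^C\alpha_i^4$. Multiply this by $(1-\langle s_i,X\rangle^2)^2$ and apply Lemma 4(b) with $M=M'=s_i$. We conclude that $1-\langle s_i,X\rangle^2=O^*(\mu)$.

Every pseudo-expectation therefore has $\tilde{\mathbb E}\langle s_i,X\rangle^2\ge1-\kappa^C\mu$. The matrix $\tilde{\mathbb E}[\mathrm{vec}(X)\mathrm{vec}(X)^\top]$ is positive semidefinite with trace one. So its squared Frobenius distance from $\mathrm{vec}(s_i)\mathrm{vec}(s_i)^\top$ is at most $2\kappa^C\mu$. By (T3), its top eigenvector is at distance $\lesssim\sqrt\mu$ from $\pm s_i$.

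Finally, for each neuron $i$, some net point lies within $\mu$ of $\lambda_i$. Its system is feasible, and by (13) its minimizing index is $i$. So every neuron is recorded. Distinct neurons are at distance $\gtrsim1$ up to sign, so exactly one matrix per neuron is kept. ∎

### B.3 Local Refinement

**Proof of Lemma 6.** *Step 1: initial hidden weights.* The matrix $s_i$ has one positive and one negative eigenvalue. Both have absolute value $\gtrsim1$, because $Z^\top S_iZ=J+O(\mu)$ for $Z=[\tilde w_i,\tilde v_i]$. Write $s_i=e_+e_+^\top-e_-e_-^\top$ with scaled eigenvectors $e_\pm$. Its quadratic form factors as $((e_++e_-)^\top x)((e_+-e_-)^\top x)$. By unique factorization, the vectors $e_+\pm e_-$ are multiples of $w_i$ and $v_i$ in some order.

Apply this construction to $\hat s_i$ and normalize. By (T3), we obtain unit vectors $\hat u_j$ at distance $\lesssim\sqrt\mu$ from $\pm u_j/\|u_j\|$, after exchanging $w_i$ with $v_i$ where necessary.

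From now on, let $\theta^*=(A,U)$ be the rescaled copy with $\hat u_j^\top u_j=1$ for all $j$. Then $\|\hat u_j-u_j\|\lesssim\sqrt\mu$. Rescale the duals inversely. This conjugates $\tilde A^\top A$, $\tilde U^\top U$, $H$ and $K$ by diagonal matrices. So (D1)–(D3) still hold up to factors $\kappa^C$.

*Step 2: initial output weights.* For each $j$, find a vector $b_j$ with $\|b_j\|\lesssim1$ and $|b_j^\top\hat u_l-\mathbf 1_{j=l}|\lesssim\sqrt\mu$ for all $l$. This is a convex problem, and $\tilde u_j$ is a solution. The same bounds then hold with $u_l$ in place of $\hat u_l$.

For a neuron $i$ with columns $j,j'$, set $\hat a_i=\hat T(\cdot,b_j,b_{j'})$. We have

$$T(\cdot,b_j,b_{j'})=\sum_l(b_j^\top u_l)(b_{j'}^\top u_{l'})\,a_{i(l)}.$$

The coefficient with $l=j$ is at distance $\lesssim\sqrt\mu$ from one. The other coefficients have Euclidean norm $\lesssim\sqrt\mu\,\|U^\top b_{j'}\|\lesssim\sqrt\mu$. Hence $\|\hat a_i-a_i\|\lesssim\sqrt\mu$.

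*Step 3: a convex set on which the problem is nearly linear.* Let $\Theta$ consist of the pairs $\theta=(A',U')$ that satisfy three conditions. Both spectral norms are at most $\kappa^{C_1}$. Each column is within $\kappa^{C_1}\sqrt\mu$ of its initial estimate. Finally, $\hat u_j^\top u'_j=1$ for all $j$. This set is convex, and it contains $\theta^*$ for a suitable absolute constant $C_1$.

Let $T_\theta$ be the tensor (3) with weights $\theta$, and let $\mathcal J_\theta$ be its derivative in $\theta$. For any matrices $B,B',B''$ with columns $b_j,b'_j,b''_j$,

$$\Big\|\sum_jb_j\otimes b'_j\otimes b''_j\Big\|_F\le\|B\|\cdot\max_j\|b'_j\|\cdot\|B''\|_F, \tag{14}$$

and the three roles can be permuted. Expand $(\mathcal J_\theta-\mathcal J_{\theta'})\delta$ as a telescoping sum. Each term has one factor from $\delta$, one from $\theta-\theta'$, and one from $\theta$ or $\theta'$. So (14) gives

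$$\|(\mathcal J_\theta-\mathcal J_{\theta'})\delta\|_F\lesssim\sqrt\mu\,\|\delta\|_F\qquad\text{for all }\theta,\theta'\in\Theta. \tag{15}$$

*Step 4: the derivative is well conditioned.* We claim that

$$\|\delta\|_F\lesssim\|\mathcal J_{\theta^*}\delta\|_F\qquad\text{whenever }\delta=(\delta A,\delta U)\text{ has }\hat u_j^\top\delta u_j=0\text{ for all }j. \tag{16}$$

Subtract $c_ju_j$ from $\delta u_j$ to make it orthogonal to $\tilde u_j$, and add $(c_j+c_{j'})a_i$ to $\delta a_i$, where $i=i(j)$. This leaves $\mathcal J_{\theta^*}\delta$ unchanged. The new vector $\delta u_j$ satisfies $\hat u_j^\top\delta u_j=-c_j$, so the old norm of $\delta$ is $\lesssim$ the new one. It therefore suffices to prove the inequality when $Y=\tilde U^\top\delta U$ has zero diagonal. Note that $\|Y\|_F\lesssim\|\delta\|_F$.

Write $\mathcal J_{\theta^*}\delta=T_A+T_U$, where

$$T_A=\sum_i\delta a_i\otimes S_i,\qquad T_U=\sum_la_{i(l)}\otimes(\delta u_l\,u_{l'}^\top+u_{l'}\,\delta u_l^\top).$$

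Put $\Delta=\|\mathcal J_{\theta^*}\delta\|_F+\mu\|\delta\|_F$. We contract with pairs of dual vectors in three ways. Each family of contractions is a linear map of norm $\lesssim1$, because $\sum_j\|\mathcal T(\cdot,b_j,b'_j)\|^2\le\|B\|^2\max_j\|b'_j\|^2\|\mathcal T\|_F^2$ for every tensor $\mathcal T$.

First, for each neuron, contract the last two modes with its two duals $\tilde u_j,\tilde u_{j'}$. The tensor $T_A$ gives the columns of $\delta A\,H^\top$. The tensor $T_U$ gives

$$\sum_la_{i(l)}\big(Y_{jl}\,\tilde u_{j'}^\top u_{l'}+Y_{j'l}\,\tilde u_j^\top u_{l'}\big).$$

Each product here contains either a diagonal entry of $Y$, which is zero, or an off-diagonal entry of $\tilde U^\top U$. So these vectors have total Frobenius norm $\lesssim\mu\|Y\|_F$. By (D3), $\|\delta A\|_F\lesssim\Delta$. By (14), it follows that $\|T_A\|_F\lesssim\Delta$, and hence $\|T_U\|_F\lesssim\Delta$.

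Second, for each $j$ we have

$$T_U(\cdot,\tilde u_{j'},\tilde u_{j'})=2\sum_la_{i(l)}\,Y_{j'l}\,\tilde u_{j'}^\top u_{l'}.$$

The terms with $l\ne j$ again have total norm $\lesssim\mu\|Y\|_F$. The terms with $l=j$ then show that $(\sum_jY_{j'j}^2)^{1/2}\lesssim\Delta$.

Third, for each $j$ we have

$$T_U(\tilde a_{i(j)},\cdot,\tilde u_{j'})=\sum_lK_{jl}\,\delta u_l+\sum_l(\tilde a_{i(j)}^\top a_{i(l)})\,Y_{j'l}\,u_{l'}.$$

In the last sum, the term $l=j'$ vanishes, the terms $l=j$ were just bounded, and the rest have total norm $\lesssim\mu\|Y\|_F$. By (D3), $\|\delta U\|_F\lesssim\Delta$. Thus $\|\delta\|_F\lesssim\Delta$. Absorbing the term $\mu\|\delta\|_F$ proves (16).

*Step 5: iteration.* Start from any $\theta\in\Theta$. Repeatedly replace $\theta$ by a solution of the convex program

$$\theta^+\in\arg\min_{\theta'\in\Theta}\ \|\hat T-T_\theta-\mathcal J_\theta(\theta'-\theta)\|_F.$$

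Integrate (15) along the segment from $\theta$ to $\theta^*$. This shows that the objective at $\theta^*$ is at most $\zeta+\kappa^C\sqrt\mu\,\|\theta-\theta^*\|_F$. So $\|\mathcal J_\theta(\theta^+-\theta^*)\|_F$ is at most twice that amount. By (15) and (16), the same norm is $\gtrsim\|\theta^+-\theta^*\|_F$. Therefore

$$\|\theta^+-\theta^*\|_F\le\tfrac12\|\theta-\theta^*\|_F+\kappa^C\zeta.$$

After $O(\log(k\kappa/\zeta))$ iterations, the distance to $\theta^*$ is $\lesssim\zeta$. ∎

## C Smoothed Analysis

**Proof of Theorem 5.** Take $\tilde A=E_A/\rho$, $\tilde U=E_U/\rho$ and $\kappa=n^{2c}$. By (T2), the norms of $E_A$ and $E_U$ are $O(n^{c/2})$, except with exponentially small probability. This gives (D1).

For $l\ne i$, the entry $\tilde a_i^\top a_l$ is Gaussian given $a_l$, with standard deviation $\|a_l\|/(\rho\sqrt m)$. A diagonal entry equals $\|e\|^2+e^\top\bar a_i/\rho$, where $e$ is the $i$-th column of $E_A$. The same statements hold for $U$, with $d$ in place of $m$. By Gaussian and chi-square tail bounds, all entries in (D2) are at most $n^{-1/2+O(c)}$, except with superpolynomially small probability. For small $c$, this is below $\mu=n^{-2cC_0}$.

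It remains to prove (D3). Let $M$ be $H$ or $K$. Consider first the entries whose row and column belong to the same neuron. By (D2), they form a block diagonal matrix within $O(\mu)$ of the identity. Let $M^\circ$ consist of the remaining entries. We show that $\|M^\circ\|\le1/4$ with high probability.

For a set $I$ of neurons, let $M_I$ keep the rows of neurons in $I$ and the columns of neurons outside $I$, with zeros elsewhere. For uniformly random $I$, we have $M^\circ=4\,\mathbb E_IM_I$. Fix $I$, and condition on the weights of the neurons outside $I$. Suppose that their weight matrices have norm at most $\kappa$, as they do under (D1). When $M=K$, treat the rows of gates and the rows of values separately.

There are now at most $k$ rows, and they are independent. Each has the form $h=\rho^{-2}B^\top(e\otimes e')$. Here $e,e'$ are two independent columns of the perturbation matrices. The fixed matrix $B$ has columns $\mathrm{vec}(S_l)$ or $a_{i(l)}\otimes u_{l'}$, so $\|B\|\le2\kappa^2$. With $\nu=4\kappa^4\rho^{-4}n^{-2}$, we obtain

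$$\|\mathbb Ehh^\top\|\le\nu,\qquad(\mathbb E\|h\|^4)^{1/2}\le\sum_l(\mathbb Eh_l^4)^{1/2}\le18k\nu,$$

where the last step uses (T1). Bound the deviation of $\sum hh^\top$ from its mean by the Frobenius norm. By independence,

$$\mathbb E\Big\|\sum hh^\top\Big\|\le k\nu+\Big(\sum\mathbb E\|h\|^4\Big)^{1/2}\le19k^{3/2}\nu=n^{-1/2+O(c)}.$$

Averaging over $I$ gives $\mathbb E[\|M^\circ\|\,\mathbf 1_{\text{(D1)}}]\le n^{-1/4+O(c)}$. By Markov's inequality, both $H$ and $K$ have smallest singular value at least $1/2$, except with probability $n^{-1/4+O(c)}$. For small $c$ and large $n$, the total failure probability is at most $n^{-1/5}$. ∎

## D Details of the Lower Bound

### D.1 Matching Moments on a Level Set

**Proof of Lemma 7.** We construct a random $t$ that has Gaussian moments and nearly satisfies the nonlinear constraint. We then show that $Nt$ is close to $N\Omega$, where $\Omega=\Omega(u,\beta)$, and conclude by duality. The symbols $O_P$ and $o_P$ refer to bounds in probability as $k\to\infty$.

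*Step 1: steering the sum without changing the moments.* The coordinates of $\Phi$ and the monomials of degree at most $4D$ are linearly independent in $L^1(\mathcal N)$. So there is a bounded function $\psi:\mathbb R^r\to\mathbb R^s$ that is orthogonal to these monomials and satisfies $\mathbb E_{\mathcal N}[\Phi\psi^\top]=I$.

For $\lambda\in\mathbb R^s$ of norm at most a small constant $\lambda_0$, let $\nu_\lambda$ have density $1+\lambda^\top\psi\in[0,2]$ with respect to $\mathcal N$. Then $\nu_\lambda$ has Gaussian moments up to degree $4D$, and $\mathbb E_{\nu_\lambda}\Phi=\lambda$.

Let $B$ be the set of multiples of $\ell$ in $\{1,\dots,k\}$. Then $|B|=k^{2/3}$ and $\sum_{i\in B}a_ia_i^\top=\frac{|B|}2I$. Draw $t_i\sim\mathcal N$ independently for $i\notin B$, and put

$$E=\sum_{i\notin B}\Phi(t_i)a_i^\top=O_P(k^{1/2}).$$

For $i\in B$, set $\lambda_i=-2Ea_i/|B|$. With probability tending to one, all these vectors have norm at most $\lambda_0$. Otherwise replace them all by zero. Now draw $t_i\sim\nu_{\lambda_i}$ independently for $i\in B$.

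Given the first stage, the second stage always has Gaussian moments up to degree $4D$. Hence so does the whole vector $t$. With probability tending to one, $\sum_{i\in B}\Phi(t_i)a_i^\top$ has conditional mean $-E$, and its conditional variance is $O(|B|)$. Therefore

$$\sum_{i=1}^k\Phi(t_i)a_i^\top=O_P(k^{1/3}). \tag{17}$$

*Step 2: moving onto $\Omega$.* Let $\Psi(t_i)=(t_i,\Phi(t_i))\in\mathbb R^{r+s}$, and let $\Sigma=\mathbb E_{\mathcal N}[\Psi'\Psi'^\top]$. The matrix $\Sigma$ is block diagonal because $\mathbb E\Phi'=0$. It is invertible because no nontrivial combination of the coordinates of $\Phi$ is constant.

Put $h=\sqrt{2/k}$ and $\mathcal F(t)=h\sum_i\Psi(t_i)a_i^\top$. Then $\Omega$ is the set on which $\mathcal F$ has top block $u$ and bottom block $h\beta$. Let $\Delta$ be this target matrix minus $\mathcal F(t)$. Its top block is $u-Lt=O_P(1)$. Its bottom block is $o_P(1)$ by (17).

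For $Y\in\mathbb R^{(r+s)\times2}$, define the displacement $\delta_i(Y)=h\,\Psi'(t_i)^\top Ya_i$. We claim that, for every fixed $C$,

$$\mathcal F(t+\delta(Y))=\mathcal F(t)+\Sigma Y+e(Y),\qquad\text{where }\sup_{\|Y\|\le C}\|e(Y)\|=o_P(1). \tag{18}$$

The first-order term is $\frac2k\sum_i\Psi'(t_i)\Psi'(t_i)^\top Ya_ia_i^\top$. The indices outside $B$ contribute $\Sigma Y+o_P(1)$, by Chebyshev's inequality. The indices in $B$ contribute $O_P(|B|/k)$. The remainder has norm at most $\frac2k\sum_i\omega_h(t_i)$, where

$$\omega_h(\tau)=h^{-1}\sup_{\|\delta\|\le Ch\|\Psi'(\tau)\|}\|\Psi(\tau+\delta)-\Psi(\tau)-\Psi'(\tau)\delta\|.$$

A locally Lipschitz map is differentiable almost everywhere, so $\omega_h\to0$ almost everywhere as $h\to0$. For $h\le1$, the function $\omega_h$ is bounded by a fixed polynomial in $\|\tau\|$. Each $t_i$ has density at most $2$ with respect to $\mathcal N$. Dominated convergence now proves (18).

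With probability tending to one, the continuous map $Y\mapsto\Sigma^{-1}(\Delta-e(Y))$ sends the closed unit ball around $\Sigma^{-1}\Delta$ into itself. By Brouwer's theorem it has a fixed point $Y$. This point satisfies $t+\delta(Y)\in\Omega$ and $Y=\Sigma^{-1}\Delta+o_P(1)$.

Let $Y_1$ and $Y_2$ be the top and bottom blocks of $Y$. Since $\Sigma$ is block diagonal, $Y_2=o_P(1)$. The displacement is

$$\delta_i=hY_1a_i+h\,\Phi'(t_i)^\top Y_2a_i.$$

The first terms form the vector $L^\top Y_1$, which $N$ annihilates. The second terms have total squared norm at most $\|Y_2\|^2\cdot\frac2k\sum_i\|\Phi'(t_i)\|^2=o_P(1)$. So $z=Nt$ satisfies

$$\mathrm{dist}(z,N\Omega)=o_P(1). \tag{19}$$

*Step 3: duality.* Suppose that the lemma fails for $k$. Then the vector of Gaussian moments of degrees $1$ to $D$ lies outside the convex hull of the monomial vectors of the points of $N\Omega$. A separating hyperplane gives a nonzero polynomial $g$ of degree at most $D$, with $g\ge0$ on $N\Omega$ and $\mathbb E_{\mathcal N}g=0$. Normalize it so that $\mathbb E_{\mathcal N}g^2=1$.

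The vector $z$ has Gaussian moments up to degree $4D$. By (T1),

$$\mathbb Eg(z)=0,\qquad\mathbb Eg(z)^2=1,\qquad\mathbb Eg(z)^4\le9^D,\qquad\mathbb E\|\nabla^jg(z)\|_F^2\le D^j.$$

Hölder's inequality gives $\mathbb E|g(z)|\ge3^{-D}$. So the negative part $g^-$ satisfies $\mathbb Eg^-(z)\ge3^{-D}/2$.

On the other hand, if $z$ is within $\eta$ of $N\Omega$, then Taylor's formula gives $g^-(z)\le\sum_{j\ge1}\eta^j\|\nabla^jg(z)\|_F/j!$. Use the Cauchy–Schwarz inequality on the complementary event. This gives

$$\mathbb Eg^-(z)\le e^{\eta\sqrt D}-1+\Pr[\mathrm{dist}(z,N\Omega)>\eta]^{1/2}.$$

This bound does not depend on $g$. By (19), it is below $3^{-D}/2$ for a small fixed $\eta$ and all large $k$. So the lemma holds for all large $k$. ∎

### D.2 Hiding a Subspace

**Proof of Lemma 8.** The left side is the integral of $\chi(x)\chi(x')$ against the signed measure $\mathbb E_Q(\pi_Q-\mathcal N)^{\otimes2}$. This measure is invariant under applying one orthogonal map to both $x$ and $x'$. So we may replace the integrand by its average over the orthogonal group. That average is a function $\bar\chi$ of the $2\times2$ Gram matrix of $(x,x')$, and $|\bar\chi|\le1$. Extend it by zero to all symmetric matrices.

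The Gram matrix of $(x,x')$ is the Gram matrix of the hidden parts $(z,z')$, plus an independent Wishart matrix $W$ with $n-h$ degrees of freedom. Put $b(M)=\mathbb E\bar\chi(M+W)$. The quantity to be bounded is

$$\int b\big(\mathrm{Gram}(z,z')\big)\ d(\pi-\mathcal N)(z)\ d(\pi-\mathcal N)(z'). \tag{20}$$

Consider a Wishart matrix $W'$ with $n'$ degrees of freedom. By (T4) and the Cauchy–Schwarz inequality, the gradient of its density has $L^1$ norm

$$\tfrac12\,\mathbb E\big\|W'^{-1}\big((n'-3)I-W'\big)\big\|_F=O(n'^{-1/2}).$$

Write $W$ as a sum of $D+1$ independent Wishart matrices, each with $\Omega(n)$ degrees of freedom. Then $b$ is a convolution of $\bar\chi$ with their reflected densities. Placing one derivative on each density shows that all derivatives of $b$ of order $D+1$ are uniformly $O(n^{-(D+1)/2})$.

Expand $b$ at zero to degree $D$. This polynomial is a combination of monomials in $(z,z')$ of total degree at most $2D$. Each monomial has degree at most $D$ in $z$ or in $z'$, so it contributes zero to (20). The Taylor remainder contributes $O(n^{-(D+1)/2})$, because $\pi$ is fixed and has finite support. ∎

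## E Tools

**(T1) Gaussian polynomials** (O'Donnell, 2014). Let $g$ have degree at most $D$. Under $\mathcal N$, in any dimension, $\mathbb Eg^4\le9^D(\mathbb Eg^2)^2$. The Hermite expansion also gives $\mathbb E\|\nabla^jg\|_F^2\le D^j\,\mathbb Eg^2$.

**(T2) Gaussian matrices** (Vershynin, 2018). An $a\times b$ matrix of independent standard Gaussians has spectral norm at most $\sqrt a+\sqrt b+t$, except with probability $2e^{-\Omega(t^2)}$.

**(T3) Matrix perturbation** (Stewart and Sun, 1990). If $Y$ and $Y'$ have equal rank, then $\|Y^+-Y'^+\|\le2\|Y^+\|\,\|Y'^+\|\,\|Y-Y'\|$. A symmetric perturbation $E$ moves each eigenvalue of a symmetric matrix by at most $\|E\|$. If an eigenvalue is simple and has gap $\Delta$, then its unit eigenvector moves by $O(\|E\|/\Delta)$, up to sign.

**(T4) Wishart matrices** (Muirhead, 1982). The Gram matrix $W$ of two independent standard Gaussian vectors in $\mathbb R^n$ has density proportional to $\det(W)^{(n-3)/2}e^{-\mathrm{tr}(W)/2}$ on positive definite matrices. For large $n$, this density extended by zero is continuously differentiable. Moreover $\mathbb E\|W-nI\|_F^2=O(n)$ and $\mathbb E\|W^{-1}\|_F^2=O(n^{-2})$.

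**(T5) Sum of squares** (see Barak et al., 2015; Ma et al., 2016). Consider a polynomial system that explicitly bounds all its variables. For any fixed degree, semidefinite programming finds a pseudo-expectation of that degree in polynomial time whenever one exists, with the constraints satisfied up to exponentially small error. Every real solution of the system gives a pseudo-expectation. The certificates in Appendix B have polynomially bounded coefficients, so this error does not affect them.
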